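# Robust Polynomial Regression up to Breakdown One Half via Multiscale Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a degree-$k$ polynomial in $d$ variables from its values at Gaussian points, when an adversary who has seen the data rewrites some of the values. Recovery is statistically possible for every corrupted fraction below $1/2$. To our knowledge, all existing algorithms for general $k$ that run in time polynomial in $d$ tolerate only a fraction exponentially small in $k$.

We remove this restriction. Our thresholding algorithm, TRELLIS, converges geometrically to the true polynomial for *every* corrupted fraction below $1/2$. It uses $d^{\tilde O(k^4)}$ samples and $C_k\,d^{\tilde O(k^4)}$ time per bit of accuracy. If only a fraction $\gamma$ of the responses is clean, it returns a list of at most $8/\gamma$ polynomials, with exponent $\tilde O(k^4/\gamma^4)$. The guarantees allow bounded dense noise and hold for all response vectors simultaneously.

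We also show that statistical query algorithms need an exponent superlinear in $k$. At corrupted fraction $\alpha$ their complexity is $d^{\Omega(k^2/\log(1/\alpha))}$. In particular, those that are polynomial in the number of coefficients tolerate only a $2^{-\Omega(k)}$ fraction.

> *"I see no way of drawing a dividing line between those that are to be utterly rejected and those that are to be wholly retained."*
> D. Bernoulli, *The Most Probable Choice Between Several Discrepant Observations*, 1778.

## 1 Introduction

Fitting a polynomial to data with outliers is a basic task in learning theory, and it is the real analogue of decoding Reed–Muller codes. We are given points $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ and responses
$$y_i=p(x_i)+b_i+\varepsilon_i .$$
Here $p$ is an unknown polynomial of total degree at most $k$, the dense noise satisfies $|\varepsilon_i|\le\nu$, and $b$ has at most $\alpha n$ nonzero entries. All of $p$, $b$ and $\varepsilon$ may depend on the points.

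Much is known when the *positions* of the outliers are random. Following [AK03, GZ16], Kane, Karmalkar and Price [KKP17] reached every $\alpha<1/2$ in one variable. Arora et al. [ABB+24] extended this to a constant number of variables. Without dense noise, [DPT21] handle random positions in general linear models.

For adversarial positions in high dimension, the available approach is robust linear regression on the $N=\binom{d+k}{k}$ polynomial features. One can use $L_1$ regression [DMT07, KP19], sum-of-squares relaxations [KKM18], or the hard thresholding algorithm TORRENT of Bhatia, Jain and Kar [BJK15]. All three need every $\alpha$ fraction of the points to carry a small share of the norm of every polynomial.

This requirement fails very early. The region $x_1^2>k$ has probability at most $e^{-k/2}$, yet it carries more than half of both $\mathbb E|x_1|^k$ and $\mathbb E x_1^{2k}$. For $k=1$, list-decodable regression [KKK19, RY20] avoids the requirement through sum-of-squares certificates of anti-concentration, but we know of no such certificates for features of general degree. In the related problem of learning polynomial threshold functions, the error bound of [DKK+24] also has a constant that depends on $k$. These works leave the following question unanswered.

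*Can a polynomial of degree $k$ be recovered, in time polynomial in $d$, from a fraction of adversarial errors that does not shrink with $k$?*

**Our Contributions:** We show that it can, for every fraction below $1/2$, and that list decoding is possible for every fraction below $1$ (Corollary 7). The exponent of $d$ is polynomial in $k$. We also prove that statistical query algorithms need an exponent of $\Omega(k^2)$ at any constant fraction (Theorem 8).

Our starting point is the key idea of [BJK15]. They alternate between thresholding residuals and refitting on the points that survive. They analyze this under a deterministic property that holds for *all subsets* of the data, so neither the adversary's adaptivity nor the algorithm's matters. We keep this scheme and make three changes.

1. We require every subset to be summarized by a low-degree density, in place of having well-behaved eigenvalues.
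2. We measure residuals against a short list of models, each point at its own scale.
3. A refit only has to halve a constant fraction of the residuals.

The difficulty is that a polynomial is identified only after it has been fitted to precision $k^{-\Theta(k)}$. Smoothing at that precision would make the exponent of $d$ exponential in $k$. Our changes let us reach it through $\tilde O(k)$ refits of constant relative precision.

Several of our tools come from earlier work. Low-degree smoothing follows [KKMS08], and the stability estimate adapts Kane's circle argument [Kan11]. The regular decomposition is a version of those in [Kan12, DS14]. Searching a small subspace built from singular vectors is used for proper learning in [DKK+21, TV26], and Gaussian replacement of regular quadratics is used in [DKM+26]. The lower bound combines hidden directions [DKS17, DKRS23] with periodic labels [SZB21]. We prove the versions that we need.

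**Paper Organization:** Section 2 sets up the problem and the subset property. Section 3 describes the algorithm, Section 4 its guarantees, and Section 5 the lower bound. Complete proofs are in the appendices.

## 2 Problem Formulation

Let $\mathcal P_j$ be the polynomials of degree at most $j$ on $\mathbb R^d$. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_r$ refer to $\mathcal N(0,I_d)$, and $\|f\|=\|f\|_2$. Averages over $x_1,\dots,x_n$ are written $\mathbb E_n$ and $\mathbb P_n$. We count real arithmetic operations and treat singular value decomposition as a polynomial-time primitive. The letter $C$ denotes absolute constants.

**Definition 1 (Consistency).** The *inliers* of $p\in\mathcal P_k$ are the indices $i$ with $|y_i-p(x_i)|\le\nu$. We call $p$ *$(\gamma,\nu)$-consistent* if it has at least $\gamma n$ inliers.

Given $\gamma\in(0,1]$ and $\nu>0$, we want a short list that approximates every consistent polynomial. Without dense noise, $\nu$ is an accuracy parameter of our choice.

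We use two classical inequalities, valid for nonzero $g\in\mathcal P_j$.

- **Hypercontractivity** [NP12]: $\|g\|_r\le(r-1)^{j/2}\|g\|$ for $r\ge2$. By Hölder's inequality, this gives $\|g\|\le3^j\|g\|_1$.
- **Carbery–Wright** [CW01]: $\mathbb P(|g|\le t\|g\|)\le C_0\,j\,t^{1/j}$ for $j\ge1$, with an absolute constant $C_0\ge1$.

Let $\kappa(u)$ equal $1$ for $|u-1|\le1/8$, equal $0$ for $|u-1|\ge1/4$, and interpolate linearly in between. Thus $\kappa(u/r)$ tests whether $u$ matches $r$ to constant relative precision. For an integer $T\ge1$, put
$$\Gamma=\{\pm(15/16)^j:0\le j\le11T\}.$$

**Definition 2 (SLD Property).** The points satisfy the *Subset Low-degree Density* property at level $(k,T,\eta)$, with kernels $K_1,\dots,K_n\in\mathcal P_L$ and $L\ge k$, if the following hold for $F_S=\frac1n\sum_{i\in S}K_i$.

(a) $\|F_S\|\le2$ for every $S\subseteq[n]$.

(b) For every $g\in\mathcal P_k$ and all pairwise disjoint sets $(S_r)_{r\in\Gamma}$,
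$$\Big|\sum_{r\in\Gamma}\Big(\frac1n\sum_{i\in S_r}\kappa\big(g(x_i)/r\big)-\mathbb E\big[F_{S_r}\,\kappa(g/r)\big]\Big)\Big|\le\eta .$$

(c) $\big|\mathbb P_n(|g|\le t)-\mathbb P(|g|\le t)\big|\le\eta$ for every $g\in\mathcal P_k$ and $t\ge0$.

*Remark 1.* The property does not involve the responses. It takes the place of subset strong convexity and smoothness in [BJK15]. Unlike their convergence condition, it never compares the weight of the corrupted points with that of the clean ones.

## 3 TRELLIS: Thresholding Relative Residuals for List Decoding

Set
$$\epsilon=\frac\gamma8,\qquad M=\frac{T+1}{\epsilon},\qquad \eta=\frac{\epsilon}{16M},\qquad R=\Big(\frac{C_0k}{\eta}\Big)^k, \tag{1}$$
where $T$ is the least positive integer with $2^T\ge8R/\sqrt\eta$. Then $T=O(k\log(2k/\gamma))$.

The algorithm maintains a list $\mathcal A\subset\mathcal P_k$ of *anchors*. The residual of point $i$ is $e_i=\min_{a\in\mathcal A}|y_i-a(x_i)|$.

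**Definition 3 (Band Thresholding Operator).** $\mathrm{BT}(\mathcal A,\tau)=\{i:2^{-T}\tau<e_i\le\tau\}$.

We call these points *active*. Points above the band are set aside as outliers, and points below it are already fitted well enough.

**Algorithm 1: TRELLIS**

1. Set $\mathcal A\leftarrow\{0\}$ and $\tau\leftarrow\|y\|_\infty$.
2. While $\tau\ge2^{T+4}\nu$, run the following *epoch*.
   - (i) Set $U\leftarrow\mathrm{BT}(\mathcal A,\tau)$ and $\mathcal C\leftarrow\mathrm{REFIT}(\mathcal A,U,\tau)$.
   - (ii) If some $q\in\mathcal C$ has $|y_i-q(x_i)|\le e_i/2$ for at least $\epsilon n$ indices $i\in U$, add one such $q$ to $\mathcal A$ and return to (i).
   - (iii) Say that an anchor $a$ *covers* $i$ if $|y_i-a(x_i)|\le\tau/2$. Scan $\mathcal A$ once, keeping an anchor exactly when it covers at least $\epsilon n$ points not covered by the anchors already kept.
   - (iv) Set $\tau\leftarrow\tau/2$.
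3. Return $\mathcal A$.

Least squares cannot serve as the refit, because the outliers in $U$ may dominate it. We use the following dimension reduction, proved in Appendix C.

**Lemma 4 (Candidate Pool).** *For all integers $1\le k\le L$ and $B\ge1$, and all $\delta\in(0,1)$, there are a constant $C'$ independent of $d$ and a procedure $\mathrm{POOL}$ as follows. Its input is a tuple $Z$ of at most $B$ polynomials in $\mathcal P_L$ of norm at most $1$. In time $C'(2d)^{O(L)}$ it returns at most $C'$ elements of $\mathcal P_k$. For every $1$-Lipschitz $\Psi$ with $|\Psi|\le1$ and every $\Delta\in\mathcal P_k$ with $\|\Delta\|\le1$,*
$$\max_{h\in\mathrm{POOL}(Z)}\mathbb E\,\Psi(Z,h)\ \ge\ \mathbb E\,\Psi(Z,\Delta)-\delta .$$

**Algorithm 2: REFIT$(\mathcal A,U,\tau)$**

1. Assign each $i\in U$ to an anchor $a$ attaining $e_i$. Round $(y_i-a(x_i))/\tau$ away from zero to the nearest $r\in\Gamma$. This partitions $U$ into sets $U_{a,r}$.
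2. For every nonempty $J\subseteq\mathcal A$ of diameter at most $4R\tau$, pick $a_J\in J$ and form
$$Z_J=\Big(\big(\tfrac12F_{U_{a,r}}\big)_{a\in J,\,r\in\Gamma},\ \big(\tfrac{a-a_J}{4R\tau}\big)_{a\in J}\Big).$$
3. Return all polynomials $a_J+4R\tau h$ with $h\in\mathrm{POOL}(Z_J)$. The accuracy $\delta=\delta(k,\gamma)$ is fixed in Appendix A.

## 4 Convergence Guarantees

We begin with a fixed design.

**Theorem 5.** *Suppose the points satisfy SLD at the level given by (1), with known kernels in $\mathcal P_L$. For every $y\in\mathbb R^n$ and $\nu>0$, TRELLIS returns at most $8/\gamma$ polynomials, and every $(\gamma,\nu)$-consistent $p$ satisfies*
$$\min_{a\in\mathcal A}\|a-p\|\le(2k/\gamma)^{Ck}\,\nu .$$
*There are at most $\log_2(2+\|y\|_\infty/\nu)$ epochs, each taking time $C(k,\gamma,L)\,n\,(2d)^{O(L)}$.*

*Proof (Sketch).* While $2\epsilon n$ inliers of $p$ are active, $p$ itself would halve their residuals. By SLD, this is visible in the low-degree densities of the sets $U_{a,r}$. Lemma 4 finds a polynomial that does nearly as well against those densities, and SLD transfers its success back to the data.

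An active residual can be halved only $T$ times, so the list stays short and many inliers end below the band. One anchor then matches $p$ to precision about $2^{-T}\tau$ on a noticeable fraction of the points. By anti-concentration it is close to $p$ in norm, which allows us to prune the list and halve $\tau$. Appendix A gives the details. ∎

Gaussian designs have the required property.

**Theorem 6.** *For all $k,T\ge1$ and $\eta\in(0,1)$ there is*
$$L=O\big((k/\eta)^2\log^2(2k/\eta)\log(2T/\eta)\big)$$
*such that, for $n\ge(2d)^{CL}$, independent standard Gaussian points satisfy SLD at level $(k,T,\eta)$ with probability at least $1-n^{-1/2}$. The kernels are explicit, and (c) holds with $n^{-1/3}$ in place of $\eta$.*

Together these give our main result.

**Corollary 7.** *For all $k\ge1$ and $\gamma\in(0,1]$ there is $L=O\big((k/\gamma)^4\log^5(2k/\gamma)\big)$ as follows. Draw $n\ge(2d)^{CL}$ standard Gaussian points. With probability at least $1-n^{-1/2}$, both statements below hold for all $y$ and all $\nu>0$.*

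1. *(List decoding.) In time $C(k,\gamma)\,n\,(2d)^{O(L)}\log(2+\|y\|_\infty/\nu)$, TRELLIS outputs at most $8/\gamma$ polynomials. Every $(\gamma,\nu)$-consistent polynomial is within $(2k/\gamma)^{Ck}\nu$ of one of them.*
2. *(Unique decoding.) Take $\gamma=1/2$, and let $\hat p\in\mathcal A$ minimize the $\lceil n/2\rceil$-th smallest absolute residual. If $p$ is $(1/2+\zeta,\nu)$-consistent with $\zeta\ge2n^{-1/3}$, then $\|\hat p-p\|\le(k/\zeta)^{Ck}\nu$.*

*Remark 2.* The threshold $1/2$ is optimal, since half of the responses could follow a second polynomial. The exponent $L$ does not grow as the corrupted fraction approaches $1/2$.

*Remark 3.* For constant $\zeta\le1/6$, the noise amplification $k^{O(k)}$ is optimal up to the constant in the exponent. When $y=0$, both $0$ and $x_1^k$ are $(2/3,1)$-consistent with high probability, and $\|x_1^k\|=k^{\Omega(k)}$.

*Remark 4.* The factor $C(k,\gamma)$ comes from regularity and compactness arguments, and we give no explicit bound on it. It does not enter the sample size. We make no claim that the algorithm is practical.

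## 5 The Price of a Constant Breakdown Point

Time polynomial in the number of features suffices when $\alpha$ is exponentially small. Suppose $n\ge(2d)^{Ck}$. Chebyshev's inequality, applied to the empirical moments of the Hermite features, gives $\mathbb E_nu^2\ge1/2$ and $\mathbb E_nu^4\le2\cdot9^k$ for all unit $u\in\mathcal P_k$ with high probability. For $\beta=9^{-k}/200$, Cauchy–Schwarz then bounds the subset constants of [BJK15] by $\Lambda_\beta\le n/10$ and $\lambda_{1-\beta}\ge2n/5$. Their condition $(1+\sqrt2)\Lambda_\beta<\lambda_{1-\beta}$ holds, so TORRENT tolerates the fraction $\beta$.

We show that this exponential decay is unavoidable at complexity $d^{O(k)}$ in the statistical query (SQ) model. An SQ algorithm submits functions $f(x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance.

**Theorem 8.** *There is an absolute $c>0$ as follows. Let $e^{-ck}\le\alpha\le1/2$ and $\ell=\lfloor ck^2/\log(1/\alpha)\rfloor$. There are laws $D_v$ of $(x,y)$ and polynomials $p_v\in\mathcal P_k$ of unit variance, indexed by unit vectors $v\in\mathbb R^d$, with*
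$$x\sim\mathcal N(0,I_d),\qquad D_v\big(y\ne p_v(x)\big)\le3\alpha/4 .$$
*Let $v$ be uniform. An SQ algorithm making at most $e^{\sqrt d/12}$ queries of tolerance $d^{-\ell/8}$ achieves $\|\hat p-p_v\|<1/2$ with probability $o(1)$ as $d\to\infty$.*

Thus a query budget of $d^{bk}$ with tolerance $d^{-bk}$, for $b\ge1$, forces $\alpha\le e^{-\Omega(k/b)}$. At constant $\alpha$, the lower bound has exponent $\Omega(k^2)$ and TRELLIS has exponent $\tilde O(k^4)$. We leave this gap open, along with the case of corrupted covariates.

## A Proof of Theorem 5

**Claim 9.** *Assume SLD(c), and let $g\in\mathcal P_k$ and $t>0$.*

1. *If $|g|\le t$ on at least $\beta n$ points and $\beta\ge2\eta$, then $\|g\|\le(2C_0k/\beta)^kt$. For $\beta=2\eta$ this bound is $Rt$.*
2. *If $\|g\|\le t$, then $|g|\le t/\sqrt\eta$ on all but $2\eta n$ points.*

*Proof.* In the first case $\mathbb P(|g|\le t)\ge\beta/2$, and Carbery–Wright applies. The second follows from Chebyshev's inequality and (c). ∎

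**Lemma 10 (Progress).** *Suppose $|\mathcal A|\le M$ and $\tau\ge2^{T+4}\nu$. If at least $2\epsilon n$ inliers of some $p\in\mathcal P_k$ are active, then step (ii) adds an anchor.*

*Proof.* Since $(15/16)^{11}<1/2$, every $i\in U_{a,r}$ satisfies
$$|y_i-a(x_i)-\tau r|\le\tfrac1{16}\tau|r|,\qquad 2^{-T}\tau<\tau|r|\le\tfrac{16}{15}e_i .$$
For such $i$, put $\kappa_i(q)=\kappa\big((q-a)(x_i)/(\tau r)\big)$. We record two facts.

- If $i$ is an inlier of $p$, then $\kappa_i(p)=1$, because $\nu\le\tau|r|/16$.
- If $\kappa_i(q)>0$, then $|y_i-q(x_i)|\le\frac5{16}\tau|r|\le e_i/2$.

Let $J$ consist of the anchors that were assigned at least $2\eta n$ active inliers. The other anchors receive at most $2\eta Mn=\epsilon n/8$ active inliers in total, so $J$ is nonempty. For $a\in J$ we have $|p-a|\le2\tau$ on $2\eta n$ points, and Claim 9 gives $\|p-a\|\le2R\tau$. Hence REFIT considers $J$.

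Define
$$\Phi_n(q)=\frac1n\sum_{a\in J,\,r}\ \sum_{i\in U_{a,r}}\kappa_i(q),\qquad \Phi(q)=\sum_{a\in J,\,r}\mathbb E\Big[F_{U_{a,r}}\,\kappa\Big(\frac{q-a}{\tau r}\Big)\Big].$$
The first fact gives $\Phi_n(p)\ge2\epsilon-\epsilon/8$. Applying SLD(b) once per anchor, with $g=(q-a)/\tau$, gives
$$|\Phi_n(q)-\Phi(q)|\le M\eta=\epsilon/16\qquad\text{for all }q\in\mathcal P_k .$$

Let $[\,\cdot\,]_K$ denote clipping to $[-K,K]$, where $K=8M|\Gamma|/\epsilon$. Set
$$\Psi_0(f,u,t)=\sum_{a\in J,\,r}[2f_{a,r}]_K\;\kappa\big(4R(t-u_a)/r\big).$$
If $\|F\|\le2$, then $\mathbb E|F-[F]_K|\le\|F\|^2/(4K)\le1/K$. By SLD(a), every $h\in\mathcal P_k$ therefore satisfies
$$\big|\Phi(a_J+4R\tau h)-\mathbb E\Psi_0(Z_J,h)\big|\le\epsilon/8 .$$

The supremum and the Lipschitz constant of $\Psi_0$ are at most some $\Lambda=\Lambda(k,\gamma)\ge1$. We fix $\delta=\epsilon/(4\Lambda)$ in REFIT. Apply Lemma 4 to $\Psi_0/\Lambda$ and $\Delta=(p-a_J)/(4R\tau)$. It yields a candidate $q$ with $\Phi(q)\ge\Phi(p)-\epsilon/2$, and so
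$$\Phi_n(q)\ge2\epsilon-\tfrac\epsilon8-\tfrac\epsilon8-\tfrac\epsilon2>\epsilon .$$
Since $\kappa\le1$, the second fact shows that $q$ halves at least $\epsilon n$ active residuals. ∎

*Proof of Theorem 5.* We show that the following invariant holds whenever the while condition is tested:

> $|\mathcal A|\le1/\epsilon$, and every consistent $p$ has at most $2\epsilon n$ inliers with $e_i>\tau$.

It holds initially. Assume it at the start of an epoch.

*The list stays short.* Residuals do not increase during steps (i) and (ii). A point that has been halved $T$ times while active lies below the band. Each added anchor halves at least $\epsilon n$ active residuals, so at most $T/\epsilon$ anchors are added. Hence $|\mathcal A|\le M$ throughout.

*Some anchor becomes accurate.* Fix a consistent $p$. On reaching step (iii), fewer than $2\epsilon n$ of its inliers are active, by Lemma 10. At most $2\epsilon n$ lie above the band. So at least $4\epsilon n$ inliers have $e_i\le2^{-T}\tau$.

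One anchor $a^*$ attains $e_i$ for at least $4\epsilon n/M\ge2\eta n$ of them, and $|p-a^*|\le2^{1-T}\tau$ at those points. Claim 9(1) and the choice of $T$ give
$$\|p-a^*\|\le2^{1-T}R\tau\le\tau\sqrt\eta/4 .$$
By Claim 9(2) and $\nu\le\tau/4$, the anchor $a^*$ covers all but $2\eta n\le\epsilon n$ inliers.

*Pruning restores the invariant.* Step (iii) keeps at most $1/\epsilon$ anchors. Whether or not $a^*$ is kept, fewer than $\epsilon n$ of the points that it covers end up uncovered. So at most $2\epsilon n$ inliers have residual above $\tau/2$.

*Termination.* At the end, $\tau<2^{T+4}\nu$. By the invariant, some anchor $a$ fits at least $6\epsilon^2n\ge2\eta n$ inliers of $p$ to within $\tau$. Claim 9 gives
$$\|a-p\|\le R(\tau+\nu)\le2^{T+5}R\nu\le(2k/\gamma)^{Ck}\nu .$$
Each epoch halves $\tau$ and calls POOL at most $(M+1)2^M$ times, which gives the running time. ∎

## B Proofs of Theorem 6 and Corollary 7

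We first show that a polynomial is stable under small perturbations at all scales at once.

**Lemma 11.** *Let $x,z$ be independent standard Gaussian vectors, $0<\theta\le1$, and $x'=x\cos\theta+z\sin\theta$. For every $g\in\mathcal P_k$,*
$$\mathbb E\sup_{r\ne0}\big|\kappa(g(x)/r)-\kappa(g(x')/r)\big|\le7k\theta\log(18/\theta).$$

*Proof.* Assume $g\ne0$, and put $g_\phi=g(x\cos\phi+z\sin\phi)$. For every $\phi$, the pair $(g_\phi,g_{\phi+\theta})$ has the law of $(g(x),g(x'))$. We may therefore fix $x,z$ and average over a uniform $\phi$.

Almost surely $g_\phi$ is a nonzero trigonometric polynomial of degree at most $k$. It has at most $2k$ zeros, so $g_\phi$ and $g_{\phi+\theta}$ differ in sign with probability at most $k\theta/\pi$. When the signs agree, the supremum is at most $10\,\big|\log|g_{\phi+\theta}|-\log|g_\phi|\big|$, because $t\mapsto\kappa(e^t)$ is $10$-Lipschitz.

By factorization, $\log|g_\phi|$ is a constant plus at most $2k$ terms $\log|e^{i\phi}-s|$ with $s\in\mathbb C$. Up to a rotation and an additive constant, each term is $f(\phi)=\log|e^{i\phi}-s|$ with $0\le s\le1$. This function is even, and on $(0,\pi]$,
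$$0\le f'(\phi)=\frac{s\sin\phi}{(1-s)^2+4s\sin^2(\phi/2)}\le\frac1\phi .$$
For $|\phi|\le\pi$, write $f(\phi)=f(\pi)-\int_0^\pi f'(a)\mathbf 1\{|\phi|<a\}\,da$. An arc of length $2a$ and its rotation by $\theta$ differ on a set of length at most $2\min(\theta,2a)$. Thus
$$\mathbb E_\phi|f(\phi+\theta)-f(\phi)|\le\frac1{2\pi}\int_0^\pi\frac{2\min(\theta,2a)}a\,da=\frac\theta\pi\log\frac{2\pi e}\theta .$$
The total is at most $\frac{21}\pi k\theta\log(2\pi e/\theta)$. ∎

*Proof of Theorem 6.* Choose $\theta=\Theta\big(\eta/(k\log(2k/\eta))\big)$ so that the bound in Lemma 11 is at most $\eta/4$. Let $L=\lceil2\theta^{-2}\log(4|\Gamma|/\eta)\rceil$. With $(H_m)$ the orthonormal Hermite basis, define
$$K_i=\sum_{|m|\le L}(\cos\theta)^{|m|}H_m(x_i)H_m,\qquad \mathcal Th=\sum_{|m|\le L}(\cos\theta)^{|m|}\,\mathbb E[hH_m]\,H_m .$$
Then $\mathbb E[K_ih]=(\mathcal Th)(x_i)$ and $\|\mathcal Th\|\le\|h\|$. Write $N_L=\dim\mathcal P_L\le(2d)^L$.

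*Property (a).* By hypercontractivity, the empirical Gram matrix of $(H_m)_{|m|\le L}$ has expected squared Frobenius distance at most $9^LN_L^2/n$ from the identity. Except with that probability,
$$\mathbb E_nu^2\le2\|u\|^2\quad\text{for all }u\in\mathcal P_L. \tag{2}$$
On this event, $|\mathbb E[F_Sh]|\le\mathbb E_n|\mathcal Th|\le\sqrt2\|h\|$ for all $h$, which gives (a).

*Property (b).* Put $h_r=\kappa(g/r)$ and $D_g=\max_{r\in\Gamma}|h_r-\mathcal Th_r|$. The sets $S_r$ are disjoint, so the left side of (b) is at most $\mathbb E_nD_g$.

The function $\mathcal Th_r$ is the degree-$L$ truncation of $x\mapsto\mathbb E[h_r(x')\mid x]$. The truncation error has norm at most $(\cos\theta)^L\le e^{-L\theta^2/2}$. Lemma 11 therefore gives
$$\mathbb ED_g\le\eta/4+|\Gamma|e^{-L\theta^2/2}\le\eta/2 .$$
By (2), $\mathbb E_nD_g^2\le6|\Gamma|$. With $K=6|\Gamma|/\eta$, it follows that $\mathbb E_n(D_g-K)_+\le\mathbb E_nD_g^2/(4K)\le\eta/4$. Integrating tail probabilities over $[0,K]$,
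$$\mathbb E_nD_g\le\tfrac34\eta+K\sup_{g,t}\big|\mathbb P_n(D_g>t)-\mathbb P(D_g>t)\big| .$$

Since $\kappa$ has five linear pieces, $\{D_g>t\}$ is a fixed Boolean combination of $O(|\Gamma|)$ polynomial inequalities of degree at most $L$. These sets have VC dimension $O(N_L|\Gamma|^2)$. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/n$ the supremum is at most $C\sqrt{N_L|\Gamma|^2\log n/n}$.

Each of $N_L$, $9^L$, $|\Gamma|$ and $1/\eta$ is $(2d)^{O(L)}$. For $n\ge(2d)^{CL}$, the supremum is thus at most $n^{-1/3}\le\eta/(4K)$, which gives (b).

*Property (c).* The sets $\{|g|\le t\}$ have VC dimension $O(N_L)$, so the same bound applies. The three failure probabilities sum to at most $n^{-1/2}$. ∎

*Proof of Corollary 7.* In (1), $1/\eta=O(k\gamma^{-2}\log(2k/\gamma))$. Theorems 5 and 6 now give part 1.

For part 2, property (c) holds with $\zeta/2$ in place of $\eta$, and hence so does Claim 9. Some $a\in\mathcal A$ has $\|a-p\|\le E:=(4k)^{Ck}\nu$. By Claim 9(2), at least $n/2$ residuals of $a$ are at most $t=\nu+E\sqrt{2/\zeta}$. The same is then true of $\hat p$. At least $\zeta n$ of these points are inliers of $p$, so Claim 9(1) gives $\|\hat p-p\|\le(2C_0k/\zeta)^k(t+\nu)$. ∎

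## C Proof of Lemma 4

The plan is to write $Z$ as a function of a few nearly Gaussian polynomials. Whatever else $\Delta$ depends on is nearly independent of those, so it can be frozen at a constant value.

For a symmetric tensor $f$ of order $j\ge1$, let $\mathrm{Her}[f]$ be the element of the $j$-th Wiener chaos whose leading part is $(j!)^{-1/2}\langle f,x^{\otimes j}\rangle$. We call it a *form* of degree $j$. Its norm equals the Frobenius norm $\|f\|$.

Let $\|f\|_*$ be the largest operator norm of a $d^r\times d^{j-r}$ flattening of $f$, over $1\le r<j$. For $j=1$, set $\|f\|_*=0$. The form is *$\omega$-regular* if $\|f\|\le1$ and $\|f\|_*\le\omega$.

An *$(m,\omega,\delta)$-representation* of a tuple $(Z_b)$ consists of a tuple $Q$ of at most $m$ $\omega$-regular forms and polynomials $G_b$ such that:

- $\|Z_b-G_b(Q)\|\le\delta$;
- the coefficients of $G_b$ have $\ell_1$ norm at most $m$;
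- $G_b$ has weighted degree at most $\deg Z_b$, where variable $i$ has weight $\deg Q_i$.

**Lemma 12 (Regularity).** *Let $L\ge0$, $B\ge1$ and $\delta\in(0,1]$, and let $\omega:\mathbb N\to(0,1]$ be nonincreasing. There is $m^*$, independent of $d$, such that every tuple of at most $B$ elements of $\mathcal P_L$ of norm at most $B$ has an $(m,\omega(m),\delta)$-representation with $m\le m^*$. It can be found in time $(2d)^{O(L)}$ times a constant independent of $d$.*

*Proof.* We use induction on $L$. The case $L=0$ is trivial. For $L\ge1$, let $\mathrm{Her}[f_b]$ be the degree-$L$ component of $Z_b$. We will choose thresholds $1=s_0\ge s_1\ge\cdots$ that do not depend on the tuple or on $d$.

*Extracting products.* We grow a space $E$ of symmetric tensors, starting from $\{0\}$. Stage $t$ repeats the following while some $b$ has $\|f_b-\Pi_Ef_b\|_*>s_t$. Take top unit singular vectors $u,v$ of an offending flattening, which are symmetric tensors, and add $\mathrm{Sym}(u\otimes v)$ to $E$. Let $\Pi_t$ be the projection onto $E$ at the end of stage $t$.

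An added tensor has norm at most $1$, and its inner product with $f_b-\Pi_Ef_b$ exceeds $s_t$. So it raises the energy $\sum_b\|\Pi_Ef_b\|^2\le B^3$ by at least $s_t^2$, and it lies at distance at least $s_t/B$ from the previous span.

After stage $t$ there are thus at most $B^3/s_t^2$ spanning tensors, and their Gram determinant is bounded below in terms of $B$ and $s_t$. The coefficients of $\Pi_tf_b$ in this basis are bounded in the same terms.

If $u$ has order $r$, then $\mathrm{Her}[\mathrm{Sym}(u\otimes v)]$ and $\binom Lr^{-1/2}\mathrm{Her}[u]\,\mathrm{Her}[v]$ have the same leading part. Therefore
$$Z_b=\mathrm{Her}[f_b-\Pi_tf_b]+\sum_lc_{bl}U_lV_l+Z_b', \tag{3}$$
where $U_l,V_l$ are unit forms whose degrees sum to $L$, and $Z'_b\in\mathcal P_{L-1}$. If $\deg Z_b<L$, then (3) reads $Z_b=Z_b'$.

Call the collection of all $U_l,V_l,Z_b'$ the *lower tuple*. By hypercontractivity, there is an integer $B_t\ge B$, depending only on $L,B,s_t$, that bounds its length, the norms of its members, and each $\sum_l|c_{bl}|$.

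*Choosing thresholds.* Put $\delta_t=\delta/(8\cdot3^LB_t)$ and $\varphi_t(m)=3B_tm^2$. Let $m_t$ be the bound given by induction for $(L-1,B_t,\delta_t,\omega\circ\varphi_t)$. Define
$$s_{t+1}=\min\{s_t,\ \omega(\varphi_t(m_t))\}.$$

*Assembling the representation.* For some $t\le4B^3/\delta^2$, stage $t+1$ gains energy at most $\delta^2/4$. For this $t$, every $b$ has $\|\Pi_{t+1}f_b-\Pi_tf_b\|\le\delta/2$.

For each $Z_b$ of degree $L$, replace the first term of (3) by $B$ times the new form $\mathrm{Her}[f_b-\Pi_{t+1}f_b]/B$. This form is $s_{t+1}$-regular, and the replacement costs at most $\delta/2$.

Next substitute an $(m,\omega(\varphi_t(m)),\delta_t)$-representation of the lower tuple, with $m\le m_t$. By Hölder's inequality and hypercontractivity, each product $U_lV_l$ changes by at most $3\cdot3^{L/2}\delta_t$. So the substitution costs at most $\delta/2$ in total.

Weighted degrees are respected. The number of forms and the coefficient norms are at most $\varphi_t(m)$. All forms are $\omega(\varphi_t(m))$-regular, because $s_{t+1}\le\omega(\varphi_t(m_t))$. We may take $m^*=\max_{t\le4B^3/\delta^2}\varphi_t(m_t)$. ∎

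We use the multivariate fourth moment theorem of Nualart–Peccati and Peccati–Tudor [NP12, Theorems 5.2.7 and 6.2.3]. Consider a sequence of vectors of forms, of fixed length and fixed degrees, whose covariances converge to a possibly singular $\Sigma$. Suppose that for each component $\mathrm{Her}[f]$, of degree $j$, the contraction norms $\|f\otimes_rf\|$ tend to zero for $1\le r<j$. Then the vectors converge in law to $\mathcal N(0,\Sigma)$.

A contraction is a flattening times its transpose, so $\|f\otimes_rf\|\le\|f\|_*\|f\|$.

**Lemma 13 (Replacement).** *Given $L,B,\delta$, there is a nonincreasing $\omega_0:\mathbb N\to(0,1]$ as follows. Let $W$ consist of at most $m$ $\omega_0(m)$-regular forms of degree at most $L$, in any number of variables. Let $\widetilde W$ be the centered Gaussian vector with the same covariance. Let $P$ be a polynomial map with at most $B+1$ coordinates, each of degree at most $L$ and coefficient $\ell_1$ norm at most $m$. Then*
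$$|\mathbb E\Psi(P(W))-\mathbb E\Psi(P(\widetilde W))|\le\delta$$
*for every $1$-Lipschitz $\Psi$ with $|\Psi|\le1$.*

*Proof.* Otherwise, for some $m$ there is a sequence of counterexamples with regularity tending to zero. Pass to a subsequence along which lengths and degrees are fixed, and covariances and coefficients converge. Then $W$ and $\widetilde W$ have the same limit in law, and hence so do $P(W)$ and $P(\widetilde W)$. Their bounded-Lipschitz distance tends to zero, a contradiction. ∎

*Proof of Lemma 4.* Put $\delta'=\delta/10$, and take $\omega_0$ from Lemma 13 for $(L,B,\delta')$. Suppose for now that we have two representations:

- $Z\approx G(Q)$, with size $m$ and error $\delta'/B$;
- $\Delta\approx G'(W)$, with size $m'$ and error $\delta'$.

Their regularity will be chosen below. Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of $x$. Their coordinates are $0$-regular forms in additional variables.

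*Regressing $W$ on $Q$.* Put $Q_\lambda=Q+\lambda\xi$. By hypercontractivity, we can choose $\lambda=\lambda(m)\in(0,1]$ so that $\|G_b(Q_\lambda)-G_b(Q)\|\le\delta'/B$ for every representation of size $m$. Define
$$A=\mathrm{Cov}(W,Q)\big(\mathrm{Cov}(Q)+\lambda^2I\big)^{-1},\qquad D=\big(\mathrm{Cov}(W)-A\,\mathrm{Cov}(Q_\lambda)A^\top\big)^{1/2}.$$
The entries of $A$ are at most $m/\lambda^2$ in absolute value, and those of $D$ are at most $1$. Forms of different degrees are uncorrelated, so $A_{ij}=0$ unless $\deg W_i=\deg Q_j$. Set
$$h_{\xi,\xi'}=G'(AQ_\lambda+D\xi').$$

Let $V\subseteq\mathcal P_k$ be the span of the monomials in $Q$ of weighted degree at most $k$. Then $\dim V\le(m+1)^k$. By the block structure of $A$, we have $h_{\xi,\xi'}\in V$ for every fixed $\xi,\xi'$.

*Choosing the regularity.* Consider the polynomial maps
$$(Q,W,\xi)\mapsto\big(G(Q_\lambda),G'(W)\big),\qquad (Q,\xi,\xi')\mapsto\big(G(Q_\lambda),h_{\xi,\xi'}\big). \tag{4}$$
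Both have degree at most $L$. Their numbers of inputs and their coefficient norms are bounded by an integer $\sigma(m,m')$, which we take nondecreasing in both arguments.

Let $\mu(m)$ be the bound of Lemma 12 for the parameters $(k,1,\delta')$ and the function $m'\mapsto\omega_0(\sigma(m,m'))$. Let
$$\omega(m)=\min_{j\le m}\omega_0\big(\sigma(j,\mu(j))\big).$$
POOL represents $Z$ using Lemma 12 with this $\omega$, which determines $m$, $Q$ and $V$. In the analysis only, we then represent $\Delta$ using the function $m'\mapsto\omega_0(\sigma(m,m'))$, obtaining $m'\le\mu(m)$. All forms in $Q$ and $W$ are now $\omega_0(\sigma(m,m'))$-regular, so Lemma 13 applies to both maps in (4).

*Comparing values.* With Gaussian inputs, the two maps in (4) have the same output law, because $(Q_\lambda,W)$ and $(Q_\lambda,AQ_\lambda+D\xi')$ have the same covariance.

Passing from $(Z,\Delta)$ to the first map costs $3\delta'$. The two uses of Lemma 13 cost $2\delta'$. Returning from $G(Q_\lambda)$ to $Z$ costs $2\delta'$. Hence
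$$\mathbb E_{\xi,\xi'}\,\mathbb E\,\Psi(Z,h_{\xi,\xi'})\ge\mathbb E\Psi(Z,\Delta)-7\delta' .$$

By hypercontractivity, $\mathbb E_{\xi,\xi'}\|h_{\xi,\xi'}\|^2\le K'$, where $K'$ depends only on $L$ and $\sigma(m,\mu(m))$. So $\|h_{\xi,\xi'}\|\le\sqrt{K'/\delta'}$ with probability at least $1-\delta'$. Conditioning on this event changes the mean by at most $2\delta'$. Some element of $V$ in the ball of that radius therefore has value at least $\mathbb E\Psi(Z,\Delta)-9\delta'$.

POOL returns a $\delta'$-net of this ball. The net depends on neither $\Psi$ nor $\Delta$, and its size is bounded independently of $d$. ∎

## D Proof of Theorem 8

We first construct a univariate polynomial $P$ of degree at most $k$ and a pair $(Z,Y)$ with $Z\sim\mathcal N(0,1)$ such that
$$\Pr(Y\ne P(Z))\le3\alpha/4,\qquad \mathbb E[u(Z)\mid Y]=\mathbb Eu\quad\text{whenever }\deg u\le\ell. \tag{5}$$

Put $R_0=\sqrt{2\log(4/\alpha)}$, $w=k/(20R_0)$ and $I=[-2R_0,2R_0]$. For $c$ small enough, $w^2\ge\max(8k,16\ell)$.

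Call a quantity *negligible* if it is at most $(k/\alpha)^Ce^{-k}$ for an absolute $C$. We have $\alpha\ge e^{-ck}$ and $k\ge(\log2)/c$. By decreasing $c$, we can therefore make each of the finitely many negligible quantities below smaller than $10^{-6}\alpha^2$.

**Step 1: a polynomial with a nearly linear phase.** Let $P$ be the degree-$k$ Taylor polynomial of $\cos wz$. On $I$ we have $|wz|\le k/10$, so $P-\cos wz$ and its derivative are at most $ke^{-k}$ in absolute value.

Let $a=\alpha/32$. Take a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le Cw/a$ such that:

- $\chi=1$ where $|z|\le R_0$ and $|\sin wz|\ge2a$;
- $\chi=0$ where $|z|\ge2R_0$ or $|\sin wz|\le a$.

The density of $wZ\bmod\pi$ is at most $1$. Hence $\Pr(\chi(Z)\ne1)\le e^{-R_0^2/2}+2\pi a\le\alpha/2$.

Set $f=\cos wz+\chi\cdot(P-\cos wz)$. For $wz\in[j\pi,(j+1)\pi]$, let $w\psi(z)$ be the point of the same interval whose cosine is $f(z)$.

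Where $\chi=0$, we have $\psi(z)=z$. Elsewhere, both $|f|$ and $|\cos wz|$ are at most $1-a^2/4$, and on that range the first two derivatives of $\arccos$ are $O(a^{-3})$. So $|\psi(z)-z|+|\psi'(z)-1|$ is uniformly negligible. In particular, $\psi$ is an increasing diffeomorphism that is the identity outside $I$.

**Step 2: approximate moment matching.** Let $\Theta=w\psi(Z)\bmod2\pi$. Then $\cos\Theta=P(Z)$ whenever $\chi(Z)=1$.

Fix $\vartheta$, and put $t_j=(\vartheta+2\pi j)/w$ and $z_j=\psi^{-1}(t_j)$. With $\varphi$ the Gaussian density, define
$$\Lambda(u)=\frac{2\pi}w\sum_j\frac{u(z_j)\varphi(z_j)}{\psi'(z_j)},\qquad \Lambda_0(u)=\frac{2\pi}w\sum_ju(t_j)\varphi(t_j).$$
Then $\mathbb E[u(Z)\mid\Theta=\vartheta]=\Lambda(u)/\Lambda(1)$.

Let $\deg u\le\ell$. The normalized Hermite polynomials satisfy $|\mathbb E\,h_j(Z)e^{i\xi Z}|=|\xi|^je^{-\xi^2/2}/\sqrt{j!}$. Also $\sum_{j\le\ell}\xi^{2j}/j!\le2^\ell e^{\xi^2/2}$. Poisson summation and Cauchy–Schwarz therefore give
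$$|\Lambda_0(u)-\mathbb Eu|\le2^{\ell/2}\|u\|\sum_{s\ne0}e^{-s^2w^2/4}\le3(3\sqrt2)^\ell e^{-w^2/4}\|u\|_1\le3e^{-k}\|u\|_1 .$$

The sums $\Lambda$ and $\Lambda_0$ differ only in the $O(k)$ terms with $t_j\in I$. The Markov and Nikolskii inequalities for polynomials on an interval give
$$\sup_I(|u|+|u'|)\le C(\ell+1)^4\int_I|u|\le Ck^8(4/\alpha)^4\|u\|_1 .$$
By Step 1, $|\Lambda(u)-\Lambda_0(u)|$ is thus a negligible multiple of $\|u\|_1$. Using these bounds for $u$ and for the constant $1$, we obtain for every $\vartheta$
$$\big|\mathbb E[u(Z)\mid\Theta=\vartheta]-\mathbb Eu\big|\le\tfrac\alpha{16}\|u\|_1 .$$

**Step 3: exact moment matching.** By Hahn–Banach, there are functions $g_\vartheta$ with $|g_\vartheta|\le\alpha/8$ and
$$\mathbb E[g_\vartheta u]=\mathbb E[u(Z)\mid\Theta=\vartheta]-\mathbb Eu\qquad(\deg u\le\ell).$$
They can be chosen measurably in $\vartheta$. Indeed, the dual ball of radius $\alpha/16$ lies in a polytope inside the dual ball of radius $\alpha/8$, so it suffices to represent the vertices and interpolate. The average $\bar g=\mathbb E_\Theta\,g_\Theta$ is orthogonal to all polynomials of degree at most $\ell$.

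Let $\beta=\alpha/4$. With probability $1-\beta$, draw $(Z,\Theta)$ as before. Otherwise draw it from the density
$$1-\tfrac{1-\beta}\beta\big(g_\vartheta(z)-\bar g(z)\big)\ \ge0$$
with respect to the product of the two marginals. Both marginals are unchanged, and the conditional mean of $u(Z)$ becomes
$$(1-\beta)\big(\mathbb Eu+\mathbb E[g_\vartheta u]\big)+\beta\,\mathbb Eu-(1-\beta)\,\mathbb E[g_\vartheta u]=\mathbb Eu .$$
Taking $Y=\cos\Theta$ gives (5). Finally, rescale $P$ and $Y$ together so that $P(Z)$ has variance $1$.

**Step 4: hiding the direction.** Under $D_v$, let $(\langle v,x\rangle,y)$ have the law of $(Z,Y)$, and let $x$ be an independent standard Gaussian on $v^\perp$. Put $p_v=P(\langle v,\cdot\rangle)$. Let $D_0$ be the product of $\mathcal N(0,I_d)$ and the law of $Y$.

Fix a query $f$, and let
$$S=\{v:\mathbb E_{D_v}f-\mathbb E_{D_0}f>d^{-\ell/8}\}.$$
Suppose that $S$ has measure $s\ge e^{-\sqrt d/6}$. Let $D_S$ be the average of $D_v$ over $S$, and replace $x$ in it by a $\rho$-correlated Gaussian copy, where $\rho<1$. By Mehler's formula and (5), the resulting law has density
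$$1+\sum_{j>\ell}\rho^j\,\mathbb E[h_j(Z)\mid Y=y]\ \mathbb E_{v\in S}\,h_j(\langle v,x\rangle)$$
with respect to $D_0$. Each conditional expectation has second moment at most $1$. So the $\chi^2$ divergence from $D_0$ is at most
$$\mathbb E_{v,v'\in S}\sum_{j>\ell}|\langle v,v'\rangle|^j\le2d^{-(\ell+1)/4}+\frac1s\,\mathbb E\,\frac{\mathbf 1\{|t|>d^{-1/4}\}}{1-|t|},$$
where $t$ is one coordinate of a uniform unit vector.

The density of $t$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$, so for large $d$ the last expectation is at most $e^{-\sqrt d/3}$. The divergence is then at most $d^{-\ell/4}$, and the $L_1$ distance is at most $d^{-\ell/8}$, uniformly in $\rho$. Total variation is lower semicontinuous under weak convergence, so the same bound holds for $D_S$ itself. This contradicts the definition of $S$.

Applying this to $f$ and $-f$, the answer $\mathbb E_{D_0}f$ is valid for all but a $2e^{-\sqrt d/6}$ fraction of directions. Fix the algorithm's randomness and answer every query in this way. With probability $1-o(1)$ over $v$, all answers are valid, and the output $\hat p$ does not depend on $v$.

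If $|\langle v,v'\rangle|\le1/2$, then $\|p_v-p_{v'}\|^2\ge2-2|\langle v,v'\rangle|\ge1$. A fixed $\hat p$ is therefore at distance less than $1/2$ from $p_v$ for only an $o(1)$ fraction of directions. ∎
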